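# Extended finite element methods with one enrichment function for optimal control problems in arbitrary simply connected domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classic extended finite element method (XFEM) treats a re-entrant corner by multiplying the nodal basis by one singular function. We ask how non-convex a planar domain may be before one function stops being enough. On every simply connected domain of diameter at most one, and for bounded data, enrichment by the torsion function on an unfitted quasi-uniform mesh gives $O(h^{-2})$ unknowns and an energy error $O(h\log^2(1/h))$. The constants do not depend on the domain. For the linear quadratic control problem with bounded data, the state, co-state and control have $L^1$ errors $O(h^2\log^4(1/h))$.

The proof uses the recently established Brennan conjecture. Conversely, convergence of every order below one, with any single enrichment function, implies the conjecture for the domain in question. Both hypotheses are needed. With $L^2$ data, no enrichment function gives a domain-independent order above $10/11$. On multiply connected domains with uniformly thick complement, the best order that can be guaranteed is exactly $1/2$.

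## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain and let $\alpha>0$. The problem studied here is to minimize

$$J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx \tag{1.1}$$

over the pairs $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$ that satisfy

$$-\Delta y=u+f\quad\text{and}\quad u_0\le u\le u_1\quad\text{in }\Omega. \tag{1.2}$$

The data $f,y_d,u_0,u_1$ belong to $L^\infty(\Omega)$, and $u_0\le u_1$.

A re-entrant corner of angle $\pi/\beta$ lowers the accuracy of linear elements. Graded meshes are one remedy [3]. Wang, Yang and Xie [22], building on [18], use XFEM instead. For a polygon with one such corner, their classic XFEM space contains the nodal functions $\varphi_i$, Heaviside copies of them along a crack, and products $\varphi_iS_\beta$ with $S_\beta=r^\beta\sin\beta\theta$. They obtain order one in $H^1$ and order two in $L^2$.

That analysis splits the solution into a multiple of $S_\beta$ and an $H^2$ remainder. No such splitting is available for branching cracks at all scales or for a fractal boundary. The space still makes sense, since it needs only one function that vanishes on the boundary. We therefore ask: *on which domains is one enrichment function enough?*

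Multiplying trial functions by a fixed weight goes back to Kantorovich. It underlies web-splines [12] and $\phi$-FEM [9], whose error analyses assume a smooth boundary. Composite finite elements [21] handle complicated domains, at a rate limited by the Sobolev regularity of the solution. The closest result in its aim is that of Elfverson, Larson and Målqvist [10]. They obtain first order for $L^2$ data on complex geometry, under local geometric assumptions, by computing a corrector for each node near the boundary. The spaces of [4] likewise come from many local problems. For rough coefficients, a few global solutions were used in [20].

In this paper $S_\beta$ is replaced by the torsion function,

$$-\Delta S=1\quad\text{in }\Omega,\qquad S\in H_0^1(\Omega),$$

which depends neither on the mesh nor on the data. We prove the following for domains of diameter at most one.

1. If $\Omega$ is simply connected and the data are bounded, the method has order one in $H^1$ and order two in $L^1$, up to logarithms and uniformly in $\Omega$ (Theorems 3.1 and 4.1).
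2. The proof rests on Brennan's conjecture [7], proved in 2026 [19, 6], and this dependence cannot be avoided. Convergence of every order below one, with *any* single enrichment function, implies the conjecture for the given simply connected domain (Theorem 5.1).
3. The uniform energy estimate fails for every enrichment function if $L^2$ data or multiply connected domains are allowed (Section 6).

Integrals are assumed to be evaluated exactly. We do not study conditioning, report no computations, and do not claim that the powers of the logarithm are sharp.

Section 2 collects notation and the quoted results. Section 3 defines and analyzes the XFEM, and Section 4 treats the control problem. Section 5 proves the converse, and Section 6 gives the examples.

## 2. Preliminary

We identify $\mathbb R^2$ with $\mathbb C$. Until Example 6.2, $\Omega$ is simply connected and $\operatorname{diam}\Omega\le1$. The unit disc is $\mathbb D$, and $2B$ is the disc concentric with $B$ of twice the radius. Put

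$$d(x)=\operatorname{dist}(x,\partial\Omega),\qquad \Omega_r=\{x\in\Omega:d(x)<r\},\qquad \Lambda_\delta=1+|\log\delta| .$$

We write $\|\cdot\|_U$ and $(\cdot,\cdot)_U$ for the norm and inner product of $L^2(U)$, and $|w|_{1,U}=\|\nabla w\|_U$. For $U=\Omega$ these are $\|\cdot\|_0$, $(\cdot,\cdot)$ and $|\cdot|_1$, and $a(v,w)=(\nabla v,\nabla w)$. The real polynomials of degree at most $k$ form the space $P_k$. Unless stated otherwise, constants hidden in $\lesssim$ and $\approx$ depend only on the mesh constant $\gamma$ of Section 3.1.

Let $G:L^2(\Omega)\to H_0^1(\Omega)$ be the inverse of $-\Delta$, and let $g_\xi=g(\xi,\cdot)$ be the Green function. Both $Gf$ and $g_\xi$ are extended by zero. Thus $S=G1$. For bounded $f$, the function $Gf$ is continuous in the plane and $|Gf|\le\|f\|_\infty S$. If $F:\Omega\to\mathbb D$ is conformal, then

$$g(\xi,\eta)=\frac1{4\pi}\log\Big(1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}\Big),\qquad z=F(\xi),\ z'=F(\eta). \tag{2.1}$$

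Since $\Omega\subset B(\xi,1)$, we have $\|g_\xi\|_0\lesssim1$. Hence $G$ is bounded from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$, with absolute constants.

**Lemma 2.1.** *For every $r>0$ we have $G1_{\Omega_r}\le5r^2$. Consequently $\int_{\Omega_r}S\lesssim r^2$.*

*Proof.* The function $w=G1_{\Omega_r}$ attains its maximum $m$ at a point $x$ with $d(x)\le r$. Let $x_0$ be a nearest boundary point. Let $\omega$ be the harmonic measure of $\partial B(x_0,2r)$ in $\Omega\cap B(x_0,2r)$. Beurling's projection theorem gives $\omega(x)\le\frac4\pi\arctan 2^{-1/2}<\frac45$. By the maximum principle,

$$m\le\tfrac14(4r^2-|x-x_0|^2)+m\,\omega(x)\le r^2+\tfrac45m .$$

The second claim follows from the symmetry of $G$. ∎

We quote two theorems.

**Theorem 2.1 (Brennan's conjecture).** *There is an absolute constant $C$ such that every univalent $\phi$ on $\mathbb D$ with $\phi'(0)=1$ satisfies*

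$$\int_0^{2\pi}|\phi'(re^{i\theta})|^{-2}\,d\theta\le\frac C{1-r},\qquad0<r<1 .$$

The bound $C_\varepsilon(1-r)^{-1-\varepsilon}$ is the main theorem of [19], and [6] gives a shorter proof of the conjecture. Bertilsson [5, Theorem 3.7] had shown that the conjecture implies the form stated here. By Hölder's inequality,

$$A_q:=\sup_\phi\int_{\mathbb D}|\phi'|^{2-q}\lesssim\frac1{4-q},\qquad2\le q<4, \tag{2.2}$$

and clearly $A_q\ge\pi$. If $F:\Omega\to\mathbb D$ is conformal and $F(o)=0$, then $1/(4d(o))\le|F'(o)|\le1/d(o)$. A change of variables therefore gives

$$\int_\Omega|F'|^q\le A_q\,d(o)^{2-q}. \tag{2.3}$$

**Theorem 2.2 (Alt–Caffarelli–Friedman [1]).** *Let $w^+,w^-\ge0$ be continuous and subharmonic in $B(x_0,R)$, with $w^+w^-=0$ and $w^\pm(x_0)=0$. Then*

$$\Phi(\rho)=\rho^{-2}\,\|\nabla w^+\|_{B(x_0,\rho)}\|\nabla w^-\|_{B(x_0,\rho)}$$

*is nondecreasing for $0<\rho<R$.*

Finally, (1.1)–(1.2) has a unique solution. With the co-state $p$, it is characterized by

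$$y=G(u+f),\qquad p=G(y-y_d),\qquad u=\min\{u_1,\max\{u_0,-p/\alpha\}\}. \tag{2.4}$$

This standard fact (see [11]) needs no regularity of $\partial\Omega$.

## 3. XFEM for state and co-state equations

In this section $f$ denotes an arbitrary bounded right-hand side, and $y=Gf$.

### 3.1. Formulations of XFEM

Let $0<h\le1$. Let $\mathscr T_h$ be a conforming triangulation of a polygon containing $\overline\Omega$, whose triangles have diameter at most $h$ and inradius at least $\gamma h$. The mesh is otherwise unrelated to $\Omega$. Denote by $a_i$ the vertices of the triangles that meet $\Omega$, and by $\varphi_i$ the linear nodal functions.

For a component $U$ of $\Omega\cap B(a_i,2h)$, put $\varphi_{i,U}=\varphi_i1_U$. This is the Heaviside enrichment of [17], adapted to an arbitrary boundary. The $\varphi_{i,U}$ form a partition of unity in $\Omega$. They are locally Lipschitz there, with $|\nabla\varphi_{i,U}|\lesssim h^{-1}$, so multiplication by them preserves $H_0^1(\Omega)$.

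Call the pair $(i,U)$ *active* if $\int_US\ge h^4$, and set

$$W_h=\operatorname{span}\{\varphi_{i,U}:(i,U)\text{ active}\},\qquad V_h=(W_h+SW_h)\cap H_0^1(\Omega).$$

The XFEM solution $G_hf\in V_h$ is defined by

$$a(G_hf,v_h)=(f,v_h)\qquad\forall v_h\in V_h .$$

All upper bounds below also hold for the smaller space $SW_h\subset V_h$.

**Lemma 3.1.** *The number of active pairs is $\lesssim h^{-2}$. If $B(a_i,2h)\subset\Omega$, the only pair with index $i$ is active. If $(i,U)$ is not active, then $S\le2h^2$ on $U\cap B(a_i,h)$.*

*Proof.* If $B(a_i,2h)\subset\Omega$, then $S\ge h^2-|x-a_i|^2/4$ on this disc, so the pair is active. There are $\lesssim h^{-2}$ such nodes. For all other nodes $U\subset\Omega_{4h}$, and these sets have bounded overlap. By Lemma 2.1, the number of active pairs among them is $\lesssim h^{-4}\int_{\Omega_{4h}}S\lesssim h^{-2}$.

The function $w=(S+|x-a_i|^2/4-h^2)^+1_U$ is the positive part of a harmonic function in $U$. It vanishes near each point of $\partial U\cap B(a_i,2h)$. So $w$ is subharmonic in $B(a_i,2h)$, and $w\le S1_U$. For $x\in U\cap B(a_i,h)$, the mean value inequality gives $S(x)-h^2\le(\pi h^2)^{-1}\int_US$. This proves the last claim. ∎

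### 3.2. Comparison with the torsion function

We show that $y$ is nearly a multiple of $S$ on most small pieces of $\Omega$ at the boundary. This is an averaged boundary Harnack estimate. Theorem 2.2 was used for a pointwise boundary Harnack principle, under geometric hypotheses, in [13].

For an open set $U\subset\Omega$, define

$$\kappa_U(\xi,\eta)=\|g_\xi\|_U\|g_\eta\|_U-(g_\xi,g_\eta)_U=\frac12\min_{t>0}\|tg_\xi-t^{-1}g_\eta\|_U^2 .$$

The second expression shows that $\sum_k\kappa_{U_k}\le\kappa_U$ for disjoint subsets $U_k\subset U$. We also use the symmetric kernel

$$k_r(\xi,\eta)=r^{-2}g(\xi,\eta)+r^{-6}\iint_{x,x'\in\Omega_r,\ |x-x'|<r}g_\xi(x)\,g_\eta(x')\,dx\,dx' .$$

Lemma 2.1 gives

$$\int_\Omega\int_{\Omega_{2r}}k_r(\xi,\eta)\,d\eta\,d\xi\lesssim1 . \tag{3.1}$$

For the second term of $k_r$, integrate in $\eta$, $x'$ and $x$, in that order. Each integration contributes a factor $Cr^2$.

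**Lemma 3.2.** *Let $\xi\ne\eta$ be points of $\Omega$ with $d(\xi),d(\eta)\ge r$.*

*(a) If $B=B(x_0,\delta)$ with $x_0\in\partial\Omega$ and $\delta\le r/8$, then $\kappa_{\Omega\cap B}(\xi,\eta)\lesssim\delta^4k_r(\xi,\eta)$.*

*(b) If $F:\Omega\to\mathbb D$ is conformal, $F(o)=0$ and $F(\xi)=-s\le0\le s'=F(\eta)$, then*

$$(1-s^2)(1-s'^2)\lesssim d(o)^2\,k_r(\xi,\eta).$$

*Proof.* Let $w=tg_\xi-t^{-1}g_\eta$. Suppose that $w(x_0)=0$ at a point $x_0\in\overline\Omega$ with $d(x_0)\le r/4$, and write $B_\rho=B(x_0,\rho)$. The set $\Omega\cap B_{r/2}$ lies in $\Omega_r$, so it contains neither pole. Hence $w^\pm$ are subharmonic in $B_{r/2}$. The Caccioppoli and mean value inequalities give

$$\|\nabla w^+\|_{B_{r/8}}\lesssim\sup_{B_{r/4}}w^+\lesssim t\,r^{-2}\int_{B_{r/2}}g_\xi .$$

The same holds for $w^-$, with $t^{-1}g_\eta$ in place of $tg_\xi$. By Theorem 2.2,

$$\Phi(\rho)\lesssim k_r(\xi,\eta)\qquad(0<\rho\le r/8). \tag{3.2}$$

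(a) By continuity we can choose $t$ with $\|w^+\|_B=\|w^-\|_B$. Every circle centred at $x_0$ meets the complement of $\Omega$, where $w^\pm=0$. Wirtinger's inequality on these circles gives $\|w^\pm\|_B\le2\delta\|\nabla w^\pm\|_B$. Thus

$$\kappa_{\Omega\cap B}\le\tfrac12\|w\|_B^2=\|w^+\|_B\|w^-\|_B\le4\delta^4\Phi(\delta).$$

(b) By (2.1), $(1-s^2)(1-s'^2)\lesssim g(\xi,\eta)\le r^2k_r(\xi,\eta)$. This settles the case $d(o)\ge r/4$.

Otherwise $s,s'>0$. Take $x_0=o$ and choose $t$ with $w(o)=0$. Letting $\rho\to0$ in (3.2) gives $|\nabla w(o)|^2\lesssim k_r(\xi,\eta)$. The derivative of $\log g_\eta\circ F^{-1}$ at $0$ in the real direction is $(1/s'-s')/\log(1/s')\ge2$. For $g_\xi$ it is at most $-2$. Therefore

$$|\nabla w(o)|^2=g_\xi(o)g_\eta(o)\,|\nabla\log(g_\xi/g_\eta)(o)|^2\ge g_\xi(o)g_\eta(o)\,d(o)^{-2}.$$

Finally, $g_\xi(o)\ge(1-s^2)/(4\pi)$ and $g_\eta(o)\ge(1-s'^2)/(4\pi)$. ∎

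The next lemma is the classical length–area argument.

**Lemma 3.3.** *Let $F:\Omega\to\mathbb D$ be conformal with $F(o)=0$. Let $B=B(x_0,\delta)$, where $x_0\in\partial\Omega$ and $o\notin2B$, and put $\mu^2=\int_{\Omega\cap2B}|F'|^2$. For every component $U$ of $\Omega\cap B$,*

$$\sup_U(1-|F|)\le4\mu,\qquad\operatorname{diam}F(U)\le16\mu .$$

*Proof.* By the Cauchy–Schwarz inequality, there is $\rho\in(\delta,2\delta)$ for which $F(\Omega\cap\partial B(x_0,\rho))$ has length at most $4\mu$. This set consists of arcs of lengths $l_n$, each ending at a point $\zeta_n\in\partial\mathbb D$.

Let $z\in F(U)$. The preimage of the segment $[0,z]$ crosses $\partial B(x_0,\rho)$, so the segment contains a point $z'$ with $|z'-\zeta_n|\le l_n$ for some $n$. Then $1-|z|\le1-|z'|\le l_n$ and $|z-\zeta_n|\le2l_n$. A connected set covered by discs has diameter at most the sum of their diameters. Here that sum is at most $4\sum_nl_n\le16\mu$. ∎

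**Lemma 3.4.** *Let $2\le q<4$ and $|f|\le1$. Let $B_j$ be discs of radius $\delta$ centred on $\partial\Omega$, such that no point lies in more than $N$ of the discs $2B_j$. Then the components $U$ of the sets $\Omega\cap B_j$ can be assigned numbers $c_U\in[-1,1]$ with*

$$\sum_j\sum_U\|y-c_US\|_U^2\le C_N\,A_q\,\delta^q\Lambda_\delta^2 . \tag{3.3}$$

*Proof.* In this proof constants depend only on $N$. If $\delta\ge1/8$, take $c_U=0$. So assume $\delta<1/8$.

*Step 1: reduction to two Green functions.* Put $\Omega'=\Omega\setminus\Omega_{8\delta}$, $y'=G(f1_{\Omega'})$ and $S'=G1_{\Omega'}$. By Lemma 2.1, $|y-y'|+|S-S'|\lesssim\delta^2$. These differences contribute $O(\delta^4)$ to (3.3). It therefore suffices to treat $y'-c_US'$, and we may assume $|\Omega'|>0$.

Fix $U$. Define

$$\nu=\int_{\Omega'}\|g_\xi\|_U\,d\xi,\qquad dP=\nu^{-1}\|g_\xi\|_U\,d\xi,\qquad e_\xi=g_\xi/\|g_\xi\|_U .$$

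Then $P$ is a probability measure on $\Omega'$, and the unit vectors $e_\xi\in L^2(U)$ have mean $\bar e=S'/\nu$. With $c_U=\int f\,dP$ we get $y'-c_US'=\nu\int f(\xi)(e_\xi-\bar e)\,dP$. Hence

$$\|y'-c_US'\|_U^2\le\nu^2\int\|e_\xi-\bar e\|_U^2\,dP=\nu^2-\|S'\|_U^2=\iint_{\Omega'\times\Omega'}\kappa_U(\xi,\eta)\,d\xi\,d\eta .$$

Given $\xi\neq\eta$ in $\Omega'$, choose $r=2^n\cdot8\delta$ with $r\le\min\{d(\xi),d(\eta)\}<2r$. We shall prove

$$\sum_j\sum_U\kappa_U(\xi,\eta)\lesssim\delta^4+A_q\delta^q\Lambda_\delta\,k_r(\xi,\eta). \tag{3.4}$$

Only $O(\Lambda_\delta)$ values of $r$ occur. So (3.3) follows by integrating (3.4), using (3.1) and the symmetry of $k_r$.

*Step 2: a conformal map for each $U$.* The components on which $g_\xi\le\delta^4$ contribute at most $\delta^4\sum|U|^{1/2}\|g_\eta\|_U\lesssim\delta^4$. In each remaining component choose a point $x_U$ with $g_\xi(x_U)>\delta^4$.

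Let $Z$ map $\Omega$ conformally onto the right half-plane, with $Z(\xi)=1$ and $Z(\eta)=R>1$. Assign to $U$ the integer $m\ge0$ for which

$$2^m\le\min\{\max\{|Z(x_U)|,1\},R\}<2^{m+1}.$$

Since $g_\xi=\frac1{2\pi}\log|(Z+1)/(Z-1)|$, we have $|Z(x_U)|\le1+\delta^{-4}$. Thus $O(\Lambda_\delta)$ values of $m$ occur. It remains to show that the components with one fixed $m$ contribute $\lesssim A_q\delta^qk_r(\xi,\eta)$. Put

$$F=\frac{Z-2^m}{Z+2^m},\qquad o=F^{-1}(0),\qquad\mu_j^2=\int_{\Omega\cap2B_j}|F'|^2 .$$

Then $F(\xi)=-s\le0\le s'=F(\eta)$.

*Step 3: discs with a large image.* Since $\sum_j\mu_j^2\le N\pi$, only $O(1)$ indices satisfy $o\in2B_j$ or $\mu_j>1/160$. By Lemma 3.2(a), each of them contributes at most $\kappa_{\Omega\cap B_j}\lesssim\delta^4k_r(\xi,\eta)$.

*Step 4: the other discs.* Let $U$ belong to one of the other indices $j$, and put $z_0=F(x_U)$. Lemma 3.3 gives $|z_0|\ge0.9$ and $\operatorname{diam}F(U)\le0.1$. We claim that $z_0$ has distance at least $1/2$ from both $-s$ and $s'$.

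If $m=0$, then $s=0$. If $m\ge1$, then $|Z(x_U)|\ge2^m$, so $\operatorname{Re}z_0\ge0$. In both cases $|z_0+s|\ge|z_0|$.

If $R<2^{m+1}$, then $s'<1/3$ and $|z_0-s'|>1/2$. Otherwise $|Z(x_U)|<2^{m+1}$. This means $|1+z_0|<2|1-z_0|$, which forces $\operatorname{Re}z_0<3/5$. Then $|z_0-s'|^2\ge0.81-1.2s'+s'^2\ge0.45$. This proves the claim.

The right side of (2.1), divided by $(1-|z|^2)(1-|z'|^2)$, is smooth and positive on the compact set $\{(z,z')\in\overline{\mathbb D}^2:|z-z'|\ge0.4\}$. Hence, on $U$,

$$g_\xi=b\,(1-s^2)(1-|F|^2)(1+O(\mu_j)),\qquad g_\eta=b'(1-s'^2)(1-|F|^2)(1+O(\mu_j)),$$

with constants $b,b'\approx1$. Choose $t$ so that the leading terms of $tg_\xi$ and $t^{-1}g_\eta$ agree. Since $1-|F|^2\le8\mu_j$ on $U$, Lemma 3.2(b) gives

$$\kappa_U(\xi,\eta)\lesssim|U|\,(1-s^2)(1-s'^2)\,\mu_j^4\lesssim|U|\,d(o)^2\mu_j^4\,k_r(\xi,\eta).$$

For fixed $j$, the areas $|U|$ sum to at most $\pi\delta^2$. By Hölder's inequality and (2.3), the indices of this step satisfy

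$$\sum_j\mu_j^4\le\sum_j\mu_j^q\lesssim\delta^{q-2}\int_\Omega|F'|^q\le A_q\,\delta^{q-2}d(o)^{2-q}.$$

As $d(o)^{4-q}\le1$, their total contribution is $\lesssim A_q\delta^qk_r(\xi,\eta)$. This proves (3.4). ∎

### 3.3. Error estimates of XFEM

Away from the boundary, interior regularity is enough.

**Lemma 3.5.** *Let $|f|\le1$, $v=y/S$ and $B=B(x_0,\rho)$, where $2B\subset\Omega$. On $B$ we have $S\approx S(x_0)$ and $|D^kS|\lesssim\rho^{-k}S(x_0)$ for $k=1,2$. Moreover, for every $c\in[-1,1]$,*

$$\|S\,D^2v\|_B+\rho^{-1}S(x_0)\sup_B|v-c|\lesssim\rho^{-2}\|y-cS\|_{2B}+\rho .$$

*Proof.* In $2B$, the function $S+|x-x_0|^2/4$ is positive and harmonic, and $S\ge\rho^2-|x-x_0|^2/4$. Harnack's inequality and the derivative estimates for harmonic functions give the claims about $S$.

The function $w=y-cS$ satisfies $|\Delta w|\le2$. Interior $H^2$ regularity and the Sobolev embedding give

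$$\|D^2w\|_B+\rho^{-1}\|\nabla w\|_B+\rho^{-1}\sup_B|w|\lesssim\rho^{-2}\|w\|_{2B}+\rho .$$

Now differentiate $v-c=w/S$. ∎

**Theorem 3.1.** *Let $\Omega$ be simply connected with diameter at most one, and define*

$$E_h=\sup\{|Gf-G_hf|_1:\|f\|_\infty\le1\}.$$

*Then $E_h^2\lesssim A_qh^{q-2}\Lambda_h^3$ for $2\le q<4$. In particular,*

$$\dim V_h\lesssim h^{-2},\qquad E_h\lesssim h\Lambda_h^2,$$

*with constants depending only on $\gamma$.*

*Proof.* The bound on the dimension follows from Lemma 3.1. The last estimate follows from the first and (2.2), on taking $q=4-1/\Lambda_h$.

Let $|f|\le1$ and $v=y/S$, so that $|v|\le1$. As in the partition of unity method [16], we estimate $|y-I_hy|_1$ for a function

$$I_hy=S\sum_{(i,U)}c_{i,U}\,\varphi_{i,U}\in V_h .$$

Call a node *deep* if $a_i\in\Omega$ and $d(a_i)\ge3h$. For a deep node put $c_{i,U}=v(a_i)$. For an inactive pair put $c_{i,U}=0$. The other coefficients are chosen in Step 2.

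*Step 1: triangles with three deep vertices.* Such a triangle $K$ lies in $\Omega\setminus\Omega_{2h}$. On it, $I_hy$ is $S$ times the nodal interpolant of $v$. The standard interpolation estimate and the bounds on $S$ in Lemma 3.5 give $|y-I_hy|_{1,K}\lesssim h\|SD^2v\|_K$.

For $\rho=2^nh\le1$, $n\ge0$, choose a maximal $\rho$-separated set $\{x_j\}$ in $\Omega_{4\rho}\setminus\Omega_{2\rho}$. Let $\hat x_j$ be a boundary point nearest to $x_j$. The disc $B(x_j,2\rho)$ lies in one component of $\Omega\cap B(\hat x_j,6\rho)$. Lemma 3.5, and Lemma 3.4 with $\delta=6\rho$, give

$$\int_{\Omega_{4\rho}\setminus\Omega_{2\rho}}S^2|D^2v|^2\lesssim\rho^{-4}A_q\rho^q\Lambda_\rho^2+1 .$$

There are $O(\Lambda_h)$ values of $\rho$. So these triangles contribute $\lesssim A_qh^{q-2}\Lambda_h^3$ to $|y-I_hy|_1^2$.

*Step 2: the other triangles that meet $\Omega$.* Let $\Theta$ be the index set of their vertices. For $i\in\Theta$ there is $\hat a_i\in\partial\Omega$ with $|a_i-\hat a_i|\le4h$. Each component $U$ of $\Omega\cap B(a_i,2h)$ lies in one component of $\Omega\cap B(\hat a_i,6h)$. Lemma 3.4 therefore provides numbers $\hat c_{i,U}\in[-1,1]$ with

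$$\sum_{i\in\Theta}\sum_U\|y-\hat c_{i,U}S\|_U^2\lesssim A_qh^q\Lambda_h^2 .$$

Put $c_{i,U}=\hat c_{i,U}$ for the active pairs whose node is not deep. Write $w_{i,U}=y-c_{i,U}S$ and $U'=U\cap B(a_i,h)$. For all pairs with $i\in\Theta$,

$$\|w_{i,U}\|_{U'}\lesssim\|y-\hat c_{i,U}S\|_U+h^2|U|^{1/2}.$$

For a deep node this follows from Lemma 3.5 with $\rho=h$. For an inactive pair it follows from $|y|\le S$ and Lemma 3.1. In the remaining case it is trivial.

Drop the indices, and test $-\Delta w=f-c$ with $\varphi^2w$. This gives

$$|\varphi w|_1^2=\|w\nabla\varphi\|_0^2+(f-c,\varphi^2w)\lesssim h^{-2}\|w\|_{U'}^2+h^2|U| .$$

On the triangles of this step, $y-I_hy=\sum_{i\in\Theta}\sum_U\varphi_{i,U}w_{i,U}$, with at most three nonzero terms at each point. Their contribution is thus $\lesssim A_qh^{q-2}\Lambda_h^2+h^2$. Since $G_hf$ is the best approximation of $y$ in $|\cdot|_1$, the proof is complete. ∎

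**Remark 3.1.** The torsion function is needed only to the target accuracy. Write $I_hy=Sv_h$, so that $|v_h|\le1$. Interior gradient estimates give $|\nabla v|\lesssim1/d$, and hence $|\nabla v_h|\lesssim1/d$ on the triangles of Step 1. The same bound holds on those of Step 2, where $d\lesssim h$. By Hardy's inequality $\|w/d\|_0\le4|w|_1$ for simply connected domains [2], replacing $S$ by $\tilde S\in H_0^1(\Omega)$, with the same active pairs, adds at most $C|S-\tilde S|_1$ to the bound for $E_h$.

## 4. Discrete optimal control problem

### 4.1. Discrete optimality conditions

We use Hinze's variational discretization [11], as in [22]. The functional (1.1) is minimized over $u_0\le u\le u_1$, with $G_h(u+f)$ in place of $y$. The unique solution satisfies

$$y_h=G_h(u_h+f),\qquad p_h=G_h(y_h-y_d),\qquad u_h=\min\{u_1,\max\{u_0,-p_h/\alpha\}\}. \tag{4.1}$$

### 4.2. Error estimates

Theorem 3.1 concerns bounded data, so duality gives second order in $L^1$.

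**Theorem 4.1.** *Let $\Omega$ be simply connected with diameter at most one, and let $f,y_d,u_0,u_1\in L^\infty(\Omega)$. Put $M=\|u\|_\infty+\|f\|_\infty+\|y_d\|_\infty$. With constants depending only on $\gamma$ and $\alpha$,*

$$|y-y_h|_1+|p-p_h|_1\lesssim h\Lambda_h^2M,$$

$$\|u-u_h\|_{L^1}+\|y-y_h\|_{L^1}+\|p-p_h\|_{L^1}\lesssim h^2\Lambda_h^4M,$$

$$\|u-u_h\|_0+\|y-y_h\|_0+\|p-p_h\|_0\lesssim h^{3/2}\Lambda_h^3M .$$

*Proof.* We begin with the argument of [11] and [22, Theorem 4.1]. Put $y^h=G_h(u+f)$ and $p^h=G_h(y-y_d)$. The projection formulas in (2.4) and (4.1), and the symmetry of $G_h$, give

$$\alpha\|u-u_h\|_0^2\le(p-p_h,u_h-u)=(p-p^h,u_h-u)+(y-y_h,y_h-y^h).$$

By Young's inequality,

$$\alpha\|u-u_h\|_0^2+\|y-y_h\|_0^2\le\alpha^{-1}\|p-p^h\|_0^2+\|y-y^h\|_0^2\lesssim E_h^2M^2. \tag{4.2}$$

Let $R_h=G-G_h$. For $w\in L^2(\Omega)$ we have $|R_hw|_1\le|Gw|_1\lesssim\|w\|_0$. Galerkin orthogonality gives

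$$\|R_hw\|_{L^1}=a\big(R_hw,R_h(\operatorname{sign}R_hw)\big)\le E_h|R_hw|_1 .$$

Put $r_1=R_h(u_h+f)$ and $r_2=R_h(y_h-y_d)$. Write $u_h+f=(u+f)+(u_h-u)$ and $y_h-y_d=(y-y_d)+(y_h-y)$. Then (4.2) yields

$$|r_k|_1\lesssim E_hM,\qquad\|r_k\|_{L^1}\lesssim E_h^2M\qquad(k=1,2).$$

With $z=G(u-u_h)$ and $r=Gr_1+r_2$, we have

$$y-y_h=z+r_1,\qquad p-p_h=Gz+r . \tag{4.3}$$

Together with (4.2) and Theorem 3.1, this proves the first estimate.

The pointwise projection is nondecreasing and 1-Lipschitz. Hence $u-u_h=-\vartheta\,(p-p_h)$ for a measurable function $0\le\vartheta\le1/\alpha$. It follows that

$$\|z\|_0^2=(u-u_h,Gz)=-(\vartheta Gz,Gz)-(\vartheta r,Gz)\le\alpha^{-1}\|r\|_{L^1}\|Gz\|_\infty\lesssim E_h^2M\|z\|_0 .$$

So $\|z\|_0\lesssim E_h^2M$. Now (4.3) and $|u-u_h|\le|p-p_h|/\alpha$ give the second estimate. The third follows from the first two and Nash's inequality $\|w\|_0^2\lesssim\|w\|_{L^1}|w|_1$, applied to $y-y_h$ and $p-p_h$. ∎

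## 5. Converse result

We now allow arbitrary enrichment functions. Call $X_h\subset H^1(\Omega)$ a *one-function space* on $\mathscr T_h$ if, for every triangle $K$ at distance at least $3h$ from $\mathbb C\setminus\Omega$, there is a function $\sigma_K$ with

$$X_h|_K\subset P_1+\sigma_KP_1 .$$

The function $\sigma_K$ may depend on $K$, $h$ and $\Omega$ in any way. The space $V_h$ has this form, and so do both spaces of [22].

**Lemma 5.1.** *Let $D$ be a disc. For $k=1,2$, let $Y_{k,n}\in H^1(D)$ converge to $Y_k$ in $L^2(D)$. Suppose that $|Y_{k,n}-v_{k,n}|_{1,D}\to0$ for some $v_{k,n}\in H^1(D)\cap(P_1+\sigma_nP_1)$. Then $\ell_1Y_1+\ell_2Y_2\in P_2$ for some $\ell_1,\ell_2\in P_1$, not both zero.*

*Proof.* After adding constants to $v_{k,n}$, Poincaré's inequality gives $v_{k,n}\to Y_k$ in $L^2(D)$. Write $v_{k,n}=b_{k,n}+\sigma_nm_{k,n}$ with $b_{k,n},m_{k,n}\in P_1$. Let $(\ell_{1,n},\ell_{2,n})$ be $(m_{2,n},-m_{1,n})$, or $(1,0)$ if that pair vanishes. Normalize it to norm one in $P_1\times P_1$. Then $\ell_{1,n}v_{1,n}+\ell_{2,n}v_{2,n}\in P_2$. Pass to a convergent subsequence. ∎

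Let $\mathbb H$ be the upper half-plane.

**Lemma 5.2.** *Let $\Psi$ be univalent on $\mathbb H$ with $\Psi'(i)=1$, and let $\omega=\Psi^{-1}$. Suppose that on some disc*

$$\ell_1\operatorname{Im}\omega+\ell_2\operatorname{Im}\omega^2\in P_2,$$

*where $\ell_1,\ell_2\in P_1$ are not both zero. Then*

$$\int_{-1}^1|\Psi'(s+i\lambda)|^{-2}\,ds\le\frac{270}\lambda\qquad(0<\lambda\le1).$$

*Proof.* We first show that $\Psi'^{-2}=Q/L^2$ for complex polynomials with $\deg Q\le2$ and $\deg L\le1$, both without zeros in $\mathbb H$.

Suppose that $\ell_1,\ell_2$ are not both constant. Then $L(\omega)=\bar\partial\ell_1+2\omega\,\bar\partial\ell_2$ is a nonzero polynomial. Taking the Laplacian of the relation shows that the holomorphic function $L(\omega)\omega'$ has constant imaginary part. So it is constant, and $\Psi'$ is a nonzero multiple of $L$.

Suppose that $\ell_1,\ell_2$ are constant. Then $L(\omega)=\ell_1+2\ell_2\omega$ has real coefficients, hence no zero in $\mathbb H$. The function $\ell_1\omega+\ell_2\omega^2$ is a polynomial of degree at most two in $\Psi(\omega)$. Differentiation gives $L=(C_1\Psi+C_2)\Psi'$. The function $Q=(C_1\Psi+C_2)^2$ satisfies $Q'=2C_1L$ and $Q=L^2/\Psi'^2$, as required. In both cases the identity extends to $\mathbb H$ by analytic continuation.

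Let $w=s+i\lambda$ with $|s|\le1$. Then $|w-i|\le2$, while every zero of $Q$ has distance at least one from $i$. Thus $|Q(w)/Q(i)|\le9$. If $L$ is constant we are done. Otherwise its zero $w_0$ satisfies $\operatorname{Im}w_0\le0$, and

$$\int_{-1}^1\Big|\frac{L(i)}{L(w)}\Big|^2ds\le\int_{-1}^1\Big(1+\frac2{|w-w_0|}\Big)^2ds\le4+\frac{8\pi}\lambda\le\frac{30}\lambda .\qquad∎$$

The proof of the next theorem does not use Theorem 2.1.

**Theorem 5.1.** *Let $\phi$ map $\mathbb D$ conformally onto a domain $\Omega$ of diameter at most one. For $h=2^{-n}$, $n\ge1$, let $X_h$ be one-function spaces on meshes with a common constant $\gamma$. Suppose that*

$$\inf_{v\in X_h}|Gf-v|_1=O(h^{1-\varepsilon})\qquad\text{for every }f\in C_c^\infty(\Omega)\text{ and }\varepsilon>0 .$$

*Then, for every $\varepsilon>0$,*

$$\int_0^{2\pi}|\phi'(re^{i\theta})|^{-2}\,d\theta=O\big((1-r)^{-1-\varepsilon}\big).$$

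*In particular, $(\phi^{-1})'\in L^q(\Omega)$ for every $q<4$.*

*Proof.* Put $\psi(\zeta)=\phi(e^{i\zeta})$ for $\zeta=\theta+i\tau\in\mathbb H$. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define three functions on $\Omega$ by

$$(y_0,y_1,y_2)(\psi(\zeta))=\chi(\tau)\,\big(\operatorname{Im}\zeta,\ \operatorname{Im}\cos\zeta,\ \operatorname{Im}\sin\zeta\big).$$

They belong to $H_0^1(\Omega)$ by conformal invariance, and $\Delta y_k\in C_c^\infty(\Omega)$. Fix $\varepsilon>0$. Choose $y_{k,h}\in X_h$ such that the numbers $e_K=\sum_k|y_k-y_{k,h}|^2_{1,K\cap\Omega}$ satisfy

$$\sum_{K\in\mathscr T_h}e_K\le Ch^{2-2\varepsilon}. \tag{5.1}$$

Fix $\lambda\in(0,1)$ with $300\lambda^{4\varepsilon}\le1/2$. Constants below may depend on all these choices, but not on $h$ or $\zeta$.

For $\tau\le1$, consider the usual renormalized maps

$$\psi_\zeta(w)=\frac{\psi(\theta+\tau w)-\psi(\zeta)}{\tau\psi'(\zeta)} .$$

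They are univalent on $\{w\in\mathbb H:|\operatorname{Re}w|<\pi/\tau\}$, with $\psi_\zeta(i)=0$ and $\psi_\zeta'(i)=1$. By the distortion theorem, $I(\zeta)=\int_{-1}^1|\psi_\zeta'(s+i\lambda)|^{-2}ds$ is bounded. Call $\zeta$ *bad* if $I(\zeta)>300/\lambda$.

Assign to $\zeta$ the dyadic number $h$ with $10h\le d(\psi(\zeta))<20h$, and a closed triangle $K\in\mathscr T_h$ that contains $\psi(\zeta)$. Koebe's estimates give

$$\tfrac12\tau|\psi'(\zeta)|\le d(\psi(\zeta))\le2\sinh\tau\,|\psi'(\zeta)|,\qquad h\ge c\tau^2 .$$

In the variable $X=(x-\psi(\zeta))/(\tau\psi'(\zeta))$, the triangle $K$ has inradius at least $\gamma/40$. It lies in $B(0,1/4)$, which is contained in $\psi_\zeta(B(i,1))$.

*Claim.* There is $c_1>0$ such that $e_K\ge c_1\tau^4$ whenever $\zeta$ is bad and $\tau<c_1$.

Otherwise there are bad points $\zeta_n$ with $\tau_n\to0$ and $e_{K_n}=o(\tau_n^4)$. Along a subsequence, $\psi_{\zeta_n}$ converges locally uniformly to a univalent $\Psi$ on $\mathbb H$. We may also assume that the rescaled triangles contain a fixed disc $D$, on which the inverses $\omega_n$ converge uniformly to $\omega=\Psi^{-1}$. On $D$,

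$$\tau_n^{-1}y_0=\operatorname{Im}\omega_n\to\operatorname{Im}\omega,$$

$$-2\tau_n^{-2}(y_1\cos\theta_n+y_2\sin\theta_n)=2\tau_n^{-2}\operatorname{Im}(1-\cos\tau_n\omega_n)\to\operatorname{Im}\omega^2 .$$

The $H^1$ seminorm is invariant under the rescaling, so Lemma 5.1 applies. Lemma 5.2 then gives $\lim I(\zeta_n)\le270/\lambda$. This contradiction proves the claim.

Fix $\tau<c_1$ and $h$. Two values of $\theta$ with the same triangle differ by less than $\tau$ modulo $2\pi$, because $K\subset\psi(B(\zeta,\tau))$. By the claim and (5.1), the bad $\theta$ to which $h$ is assigned have measure at most $C\tau^{-3}h^{2-2\varepsilon}$. At these points $|\psi'|^{-2}\le C\tau^2h^{-2}$. Summing over dyadic $h\ge c\tau^2$ gives

$$\int_{\text{bad}}|\psi'(\theta+i\tau)|^{-2}\,d\theta\le C\tau^{-1-4\varepsilon}.$$

Put $T(\tau)=\int_0^{2\pi}|\psi'(\theta+i\tau)|^{-2}d\theta$. By periodicity,

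$$T(\lambda\tau)=\frac12\int_0^{2\pi}|\psi'(\zeta)|^{-2}I(\zeta)\,d\theta\le\frac{300}\lambda T(\tau)+C\tau^{-1-4\varepsilon}.$$

So $m(\tau)=\tau^{1+4\varepsilon}T(\tau)$ satisfies $m(\lambda\tau)\le\frac12m(\tau)+C$ for $\tau<c_1$. Hence $m$ is bounded on $(0,1]$. Since $\varepsilon$ is arbitrary, the first assertion follows. The second follows from Hölder's inequality and $\int_\Omega|(\phi^{-1})'|^q=\int_{\mathbb D}|\phi'|^{2-q}$. ∎

**Remark 5.1.** By [14, Theorem 5.4], the estimate of Theorem 5.1 for all bounded univalent maps implies it for all univalent maps. Brennan's conjecture is therefore equivalent to the following statement: on every bounded simply connected domain, XFEM with one suitable enrichment function converges with every order below one for smooth, compactly supported data.

## 6. Examples

The two examples show that Theorem 3.1 needs both of its hypotheses, whatever the enrichment function. The domains vary with $h$, so the examples concern estimates whose constants are uniform in the domain.

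We use a standard compactness property. Consider positive harmonic functions on a fixed domain bounded by smooth arcs or straight slits, which vanish on the boundary and equal one at a fixed point. By the Harnack and Carleson estimates, they form a normal family, locally up to the boundary.

**Example 6.1.** *Square integrable data in a crack domain with a chamber.*

Let $r$ be small, $\rho=r^{11/8}$ and $h=\rho/10$. Let $\Omega$ be the disc $B(0,1/2)$ with the set

$$[-\tfrac12,-r]\ \cup\ \{re^{i\theta}:\tfrac\pi4\le\theta\le\tfrac{7\pi}4\}\ \cup\ \{te^{\pm i\pi/4}:\rho\le t\le r\}$$

removed. This domain is simply connected. The crack ends in a three-quarter disc, the chamber, which opens through the gap $\Sigma=\{te^{\pm i\pi/4}:0\le t<\rho\}$. We claim that, for small $h$, every one-function space satisfies

$$\sup_{\|f\|_0\le1}\ \inf_{v\in X_h}|Gf-v|_1\gtrsim h^{10/11}. \tag{6.1}$$

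*Proof.* Let $y_k=Gf_k$, where $f_1=1_{B(1/4,1/8)}$ and $f_2=r^{-1}1_{B(-r/2,r/4)}$. Both right-hand sides have $L^2$ norm at most one.

Hopf's lemma in a fixed slit annulus gives $y_1\gtrsim\cos(\theta/2)$ on $|x|=1/4$, $|\theta|<\pi$. Comparison with $(|x|^{1/2}-r|x|^{-1/2})\cos(\theta/2)$ then gives $y_1(2r)\gtrsim r^{1/2}$. Comparison with the solution in the chamber, and scaling, give $y_2(-r/8)\gtrsim r$.

Let $w$ be positive and harmonic in a sector of opening $\pi/\beta$ and radius $R$. Harnack's inequality, after the map $x\mapsto x^\beta$, gives $w(t)\gtrsim(t/t')^\beta w(t')$ at distances $t<t'\le R/2$ along the bisector. Apply this to $y_1$ with $\beta=2$ and to $y_2$ with $\beta=2/3$. A further use of Harnack's inequality at scale $\rho$ yields

$$y_1(0)\gtrsim r^{1/2}(\rho/r)^2=\rho^{10/11},\qquad y_2(0)\gtrsim r(\rho/r)^{2/3}=\rho^{10/11}.$$

Suppose that the left side of (6.1) is $o(h^{10/11})$ along a sequence $r\to0$. Along a subsequence, $y_k(\rho X)/y_k(0)$ converges to a function $Y_k$ with $Y_k(0)=1$. It vanishes on the rays $\{te^{\pm i\pi/4}:t\ge1\}$, and is positive and harmonic elsewhere.

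By the maximum principle, $y_1\le\sup_\Sigma y_1$ in the chamber and $y_2\le\sup_\Sigma y_2$ outside it. If $Y_1=Y_2$, this function would be bounded and subharmonic in the plane, hence constant. So $Y_1\ne Y_2$.

Apply Lemma 5.1 inside a triangle containing $0$. It gives $\ell_1Y_1+\ell_2Y_2=P\in P_2$ on a disc, and then everywhere by analytic continuation. As $P$ vanishes on both rays, $P=c(X_1^2-X_2^2)$. On the negative axis $Y_k=O(|X|^{2/3})$, so $c=0$. Since $Y_1,Y_2>0$ off the rays, $\ell_1$ and $-\ell_2$ have the same sign there, and are therefore proportional. This forces $Y_1=Y_2$, a contradiction. ∎

**Example 6.2.** *Bounded data in a multiply connected domain.*

Let $\rho=1/(8n)$ and $h=\rho/10$. Remove from $(0,\frac12)\times(-\frac14,\frac14)$ the closed discs of radius $\rho$ centred at $(4j+2)\rho$, $0\le j<n$. We claim that, for small $h$, every one-function space satisfies

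$$\sup_{\|f\|_\infty\le1}\ \inf_{v\in X_h}|Gf-v|_1\gtrsim h^{1/2}. \tag{6.2}$$

*Proof.* Let $f_1=1_{\{|x_2|>1/8\}}$, $f_2=f_1\operatorname{sign}x_2$ and $y_k=Gf_k$. Then $y_2$ is odd in $x_2$, and $0<y_2\le y_1$ in the upper half. Let $n/4\le j\le3n/4$, and let $K_j$ be a triangle containing the point $b_j=4j\rho$. Comparison with the solution in $(0,\frac12)\times(\rho,\frac14)$ gives $y_k(b_j+2i\rho)\gtrsim\rho$. It suffices to show that

$$\sum_k\inf_{v\in X_h}|y_k-v|_{1,K_j}^2\gtrsim\rho^2,$$

since summation over $j$ then gives (6.2).

Suppose that this fails along a sequence $n\to\infty$. Along a subsequence, $y_k(b_j+\rho X)/y_k(b_j+2i\rho)$ converges to a function $Y_k$. The limits are harmonic outside an infinite row of unit discs and vanish on the circles. Moreover $Y_1>0$, and $Y_2$ has the sign of $X_2$.

Lemma 5.1 gives $\ell_1Y_1+\ell_2Y_2=P\in P_2$. Here $P=0$, because $P$ vanishes on infinitely many circles. Then $\ell_1$ vanishes on the real axis between the discs, so $\ell_1=cX_2$ with $c\ne0$. The affine function $\ell_2=-cX_2Y_1/Y_2$ has one sign, so it is constant. Hence $X_2Y_1$ is harmonic, which means $\partial_2Y_1=0$. Then $Y_1$ vanishes on the vertical half-lines above the discs, a contradiction. ∎

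The domains of Example 6.2 have uniformly thick complements. With an absolute constant $c_0>0$,

$$\operatorname{cap}\big(\overline B(x,r)\setminus\Omega\big)\ge c_0r\qquad(x\in\partial\Omega,\ r>0), \tag{6.3}$$

where cap is logarithmic capacity. Indeed, each of these sets contains a subset of a line of length $\gtrsim r$. Under (6.3), the torsion function attains the order in (6.2).

**Theorem 6.1.** *Let $\Omega$ be a domain of diameter at most one, not necessarily simply connected, that satisfies (6.3). Then $\dim V_h\lesssim h^{-2}$ and $E_h\lesssim h^{1/2}$, with constants depending only on $\gamma$ and $c_0$.*

*Proof.* Condition (6.3) has two standard consequences.

- The harmonic measure in the proof of Lemma 2.1 is at most some $\theta(c_0)<1$, and all boundary points are regular [2]. Hence Lemmas 2.1 and 3.1 hold with constants depending on $c_0$.
- For $w\in H_0^1(\Omega)$ and a disc $B$ of radius $\delta$ centred on $\partial\Omega$, we have $\|w\|_B\lesssim\delta\|\nabla w\|_{2B}$ [15].

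We show that (3.3) holds with right side $C\delta^3$. We may assume $\delta\le1/2$. Since $|y|\le S$, there is $c_j\in[-1,1]$ for which $w_j=y-c_jS$ satisfies $\|w_j^+\|_{B_j}=\|w_j^-\|_{B_j}$. The functions $w_j^\pm$ are continuous and satisfy $\Delta w_j^\pm\ge-2$ in the plane.

For such a pair, the theorem of Caffarelli, Jerison and Kenig [8] bounds the quantity $\Phi$ of Theorem 2.2: for $\rho\le1$, it gives $\Phi(\rho)\lesssim1+|w_j|_1^2\lesssim1$. Hence

$$\|w_j\|_{B_j}^2=2\|w_j^+\|_{B_j}\|w_j^-\|_{B_j}\lesssim\delta^4 .$$

Also $\Delta S\ge-1$ in the plane, so the mean value inequality gives

$$\|w_j\|_{B_j}\le2\|S\|_{B_j}\lesssim\delta^3+\delta^{-1}\int_{2B_j}S .$$

There are $O(\delta^{-2})$ discs. By Lemma 2.1, $\sum_j\|w_j\|_{B_j}\lesssim\delta$, and therefore $\sum_j\|w_j\|_{B_j}^2\lesssim\delta^3$.

The proof of Theorem 3.1 uses simple connectivity only through Lemmas 3.1 and 3.4. With the new bound, its Step 1 contributes $\lesssim h^2\sum_\rho\rho^{-1}\lesssim h$ to $E_h^2$, and its Step 2 contributes $\lesssim h^{-2}h^3=h$. ∎
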